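# Clashing Pairs and Version Spaces in VC Classes under a Fixed Teaching Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Non-Clashing Teaching asks how many pairs of targets can be separated when each target selects at most $k$ labeled examples. We study the number of pairs that must remain clashing in a class of $m$ targets and VC dimension at most $d$. A budget of $O(d^2)$ removes every clash, and recent constructions show that this order is necessary. They leave open whether a much smaller budget removes all but nearly linearly many.

We prove that it does not. As $d\to\infty$, for every budget $2\le k=o(d^{3/2}/\log^2 d)$, the worst-case number of clashing pairs has growth exponent $2-2^{-(1+o(1))d}$ in $m$. Two examples per target already achieve this bound.

For version spaces, the phenomenon persists almost to the quadratic budget. For every $\varepsilon\in(0,1)$ and all large $d$, we construct arbitrarily large classes in which every realizable sample of at most $c_\varepsilon d^2/\log^6 d$ examples is consistent with at least $m^{1-2^{-(1-\varepsilon)d}}$ targets. This sample size is optimal up to the polylogarithmic factor.

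## 1 Introduction

In machine teaching, labeled examples are chosen by someone who knows the target. Goldman and Mathias (1996) gave a condition that prevents this choice from serving as a private code, and Kirkpatrick et al. (2019) showed that non-clashing teaching is the most economical model satisfying it. Each target $C$ receives a teaching set $T(C)$. Two targets *clash* if they agree on both of their teaching sets. The non-clashing teaching dimension (NCTD) is the least budget that avoids all clashes.

Anonymous (2027) introduced Maximum Non-Clashing Teaching (MNCT), which fixes the budget and counts separated pairs. The motivation is that a budget too small for complete separation may still remove much of the ambiguity. That work asks what structured classes allow and how the count reflects the efficient use of examples. We address these questions for classes of bounded VC dimension.

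A simple example shows why NCTD does not answer them. Take a class with NCTD greater than $k$ and add many singleton targets on new examples. The VC dimension grows by at most one, and NCTD still exceeds $k$. Yet each new target can select its own example, so the number of clashes stays bounded as the class grows.

It was therefore conceivable that $O(d)$ examples always leave few clashes, with the rest of the quadratic budget needed only to remove the last ones. We show that budgets far above $d$ can leave almost quadratically many.

### 1.1 Related Work

Hu et al. (2017) bounded the recursive teaching dimension, and hence NCTD, by $40d^2$. Chen et al. (2026) and Hanneke and Shaeiri (2026) proved quadratic lower bounds for recursive teaching, the latter also for NCTD. Benevides et al. (2026) announced both lower bounds with machine-checked proofs.

Two refinements are closest to our results. Hanneke and Shaeiri show that their bounds survive in subclasses of density $2^{-cd^2}$, which forces $2^{\Omega(d^2)}m$ clashes by Turán's theorem. Benevides et al. obtain at least $2^{r-k}$ consistent targets for every realizable sample of size $k$, where $r=\Theta(d^2)$. For fixed $d$, these bounds are linear and constant in $m$, respectively. Ours are nearly quadratic and nearly linear, at smaller budgets.

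Our upper bound repeats the two-example step of Moran et al. (2015). Compton et al. (2025) studied limitations of such greedy steps. Our lower bounds apply to every choice of examples.

We borrow several devices from Hanneke and Shaeiri and from Chen et al. These are nested levels, replacing a state by a neighbor that imitates it, and following two anchor points through the levels. Forbidden levels and the use of mixing come from the former, and tests within blocks from the latter. We also use polynomials as a cover-free family, following Kautz and Singleton (1964).

### 1.2 Our Contributions

Table 1 lists the results.

**Table 1.** Here $\varepsilon\in(0,1)$ is fixed and $d$ is large. Upper bounds hold for all classes of VC dimension at most $d$. Lower bounds hold for some arbitrarily large such classes.

| Quantity | Budget | Result |
|---|---|---|
| Clashing pairs | $k=2$ | at most $7m^{2-1/(d2^{d+1})}$ (Theorem 3.1) |
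| | $k\le c_\varepsilon d^{3/2}/\log^2d$ | at least $m^{2-2^{-(1-\varepsilon)d}}$ (Theorem 5.3) |
| | $k\le cd^2/\log^4d$ | at least $m^{1+\delta}$, $\delta=\delta(d)>0$ (Theorem 5.5) |
| Smallest nonempty version space | $k=2$ | at most $13m^{1-1/(d2^{d+1})}$ (Theorem 3.1) |
| | $k\le c_\varepsilon d^2/\log^6d$ | at least $m^{1-2^{-(1-\varepsilon)d}}$ (Theorem 6.1) |

At budget $40d^2$, the two quantities are zero and one.

The main idea is to build a base class whose members can each be altered at any one of an enormous number of examples, while $k$ examples cannot distinguish the altered set from another base member. The altered sets are our targets.

This requires a base class that is small relative to its domain. Nesting $k$ levels is too expensive, since each level multiplies the logarithm of its size by a constant. We introduce two remedies. For clashing pairs, a fixed selector distributes the work among many shallow constructions. For version spaces, a list of hashed records replaces a whole block of levels.

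Statements marked with * are proved in the appendix.

## 2 Preliminaries and Problem Definition

Logarithms are binary, and $[n]=\{1,\dots,n\}$. A class $\mathcal C$ consists of $m$ distinct subsets of a finite domain $\mathcal X$. A teaching map of budget $k$ assigns sets $T(C)\subseteq\mathcal X$ of size at most $k$. Distinct targets $C,C'$ clash if
$$(T(C)\cup T(C'))\cap(C\triangle C')=\varnothing .$$
The *version space* of a labeled sample is the set of consistent targets. The sample is *realizable* if this set is nonempty.

**Definition 2.1.** Let $\mathrm{cl}_k(\mathcal C)$ be the least number of clashing pairs under a map of budget $k$. Thus the optimum of MNCT is $\binom m2-\mathrm{cl}_k(\mathcal C)$. The *clash exponent* is
$$\gamma(d,k)=\limsup_{m\to\infty}\ \max_{|\mathcal C|=m,\ \mathrm{VC}(\mathcal C)\le d}\frac{\log(1+\mathrm{cl}_k(\mathcal C))}{\log m}.$$

Both labels are allowed, so our lower bounds also hold for positive teaching.

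We use three standard facts.

- A class of VC dimension at most $d$ on $\nu$ points has at most $(\nu+1)^d$ members (Sauer, 1972).
- Its dual has VC dimension less than $2^{d+1}$ (Assouad, 1983).
- A family of VC dimension at most $D$ whose members pairwise differ on at least an $\alpha$ fraction of the ground set has at most $e(D+1)(2e/\alpha)^D$ members (Haussler, 1995).

## 3 A Basic Two-Example Algorithm

**Theorem 3.1.** *Let $\mathcal C$ have $m\ge1$ targets and VC dimension at most $d$, where $d\geq1$, and put $\beta=1/(d2^{d+1})$. Some realizable sample of at most two examples has a version space of size at most $13m^{1-\beta}$. A map of budget two with at most $7m^{2-\beta}$ clashing pairs can be found in polynomial time.*

*Proof.* Identify each example with the set of targets containing it, and let $\nu$ be the number of distinct such sets. If $\nu\le1$, then $m\le2$ and the empty sample suffices.

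Otherwise $\nu\ge m^{1/d}/2$. With $D=2^{d+1}$, Haussler's bound gives two examples that differ on a positive fraction of the targets that is at most
$$2e\,(2e(D+1))^{1/D}m^{-\beta}\le13m^{-\beta}.$$
One of their two unequal labelings is the required sample.

Assign this sample to every consistent target, remove those targets, and repeat. Targets removed in different rounds are separated, so each target has fewer than $13m^{1-\beta}$ clashes. ∎

## 4 Registers and Hidden Examples

### 4.1 Registers

**Definition 4.1.** A *register* over a nonempty finite alphabet $\Sigma$ is a finite set $S$ with a map $\psi:S\times S\to\Sigma\cup\{*,\bot\}$ such that $\psi(s,x)=*$ exactly when $x=s$. We call $\psi(s,x)$ the value of *state* $s$ at *address* $x$.

A *template* on $E\subseteq S$ is a map $E\to\Sigma\cup\{\bot,?\}$. A state *fits* it if its values on $E$ arise by substituting one common element of $\Sigma\cup\{*\}$ for every $?$. Let $\Pi(p)$ be the least number such that, on each set of at most $p$ addresses, there are at most $\Pi(p)$ templates with every state fitting one of them.

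Given $Y,Z\subseteq S\setminus\{s\}$, a state $s'$ *imitates $s$ on $(Y,Z)$ with symbol $\sigma$* if

- $\psi(s',s)=\sigma$;
- $\psi(s',x)=\psi(s,x)$ for all $x\in Y$;
- $\psi(s',x)\in\{\psi(s,x),\bot\}$ for all $x\in Z$.

**Lemma 4.2 (\*, two-way register).** *For all integers $n\ge8$, $B\ge2$ and every $\Sigma$, there is a register with $B\le|S|\le(16Bn^2|\Sigma|)^{5^{n^2}}$ and the following properties.*

*(a) For every $\eta\in(0,1]$, we have $\Pi(p)\le2^{O_\eta(n\log^2n)}(1+\eta)^p$.*

*(b) Let $\sigma,\sigma'\in\Sigma$, and let $A\subseteq S$ satisfy $|A|\ge|S|/B$. Give each $s\in A$ sets $Y_s,Z_s\subseteq S\setminus\{s\}$ with $|Y_s|<n^2/2$ and $|Z_s|\le B$. Then there are distinct $s,s'\in A$ such that $s'$ imitates $s$ on $(Y_s,Z_s)$ with $\sigma$, and $s$ imitates $s'$ on $(Y_{s'},Z_{s'})$ with $\sigma'$.*

*(c) The sets $\{x:\psi(s,x)\ne\bot\}$ are distinct for distinct $s$.*

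Imitation in only one direction permits a much smaller register.

**Lemma 4.3 (\*, one-way register).** *For $n\ge8$ and every $\Sigma$ sufficiently large in terms of $n$, there is a register with $2\le|S|\le|\Sigma|^{(5n^3)^n}$ and the following properties.*

*(a) For $p\geq1$, we have $\Pi(p)\le(pn)^{O(n\log^2n)}$.*

*(b) For all $s\in S$, $\sigma\in\Sigma$ and $Y\subseteq S\setminus\{s\}$ with $|Y|<n^2/2$, some state imitates $s$ on $(Y,\varnothing)$ with $\sigma$.*

The implicit constants do not depend on $\Sigma$ or $B$.

### 4.2 From states to targets

Both main lower bounds use the following construction. Fix positive integers $u,t,D$ with $t>2D$. Let $q>u$ be a large prime, view $[u]$ as a subset of $\mathbb F_q$, and let $S$ be a set with $2\le|S|\le q^D$. Put
$$M=\lfloor q^t/|S|\rfloor-|S|.$$
Choose disjoint families $F_s$, for $s\in S$, each consisting of $M+|S|$ monic polynomials of degree $t$ over $\mathbb F_q$. Their union is the domain $\mathcal X$. An example $g\in F_s$ has address $x(g)=s$.

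Suppose each $s$ has a *base set* $H_s\subseteq\mathcal X\setminus F_s$. At most $|S|$ members $f\in F_s$ satisfy $H_{s'}\setminus H_s=\{f\}$ for some $s'$. Choose $M$ other members of $F_s$, and for each create the target
$$C_f=H_s\cup\{f\}.$$
These targets are distinct, because $C_f=C_{f'}$ with $f\ne f'$ would imply $H_{x(f')}\setminus H_{x(f)}=\{f\}$.

Their number is $m=M|S|\ge q^t-2q^{t-1}\ge q^{t-1}$. Hence $M\ge q$ and
$$|S|^2\le m^{4D/t}.\tag{1}$$

## 5 Lower Bounds for Clashing Pairs

### 5.1 Construction

Fix positive integers $n\ge8$ and $w,k,u,t$ satisfying
$$k<wn^2/4,\qquad u>2tk,\qquad t>2D,\qquad\text{where }D=4w5^{n^2}.$$
Put $n_0=\max\{8,\lfloor\sqrt{2k}\rfloor+1\}$. We apply Lemma 4.2 twice.

- The *selector* $(S_0,\psi_0)$ has parameter $n_0$, alphabet $[w]\times[u]$, and $B=wu$.
- The *store* $(S_1,\psi_1)$ has parameter $n$, alphabet $\mathbb F_q$, and $B=B_1:=|S_0|^2wuq^2$.

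Let $S=S_0\times S_1^w$, with coordinates indexed by $0,\dots,w$. The selector does not depend on $q$. Thus $|S|=O(q^{3w5^{n^2}})$, which is at most $q^D$ for large $q$.

A state $s$ *routes* an example $g$ to $(c,a)$ if $\psi_0(s_0,x_0(g))=(c,a)$. Define
$$H_s=\{g:\ s\text{ routes }g\text{ to some }(c,a)\text{ and }\psi_1(s_c,x_c(g))=g(a)\}.$$
Examples in $F_s$ have selector value $*$, so they lie outside $H_s$. Let $\mathcal C$ be the resulting class from Section 4.2.

### 5.2 Analysis

**Lemma 5.1.** *For every $\eta\in(0,1]$, there is $C_\eta$ such that the number of labelings induced by $\mathcal C$ on any $p$ examples is at most*
$$u\cdot2^{C_\eta(n_0\log^2n_0+wn\log^2n)}(1+\eta)^{4p}.$$

*Proof.* A selector template and one of $wu+1$ substitutions determine all routes. Suppose $p_c$ examples are routed to store $c$. Their membership in $H_s$ is determined by a template for that store and by which of their values $g(a)$, if any, is substituted. The latter has at most $p_c+1$ possibilities.

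The extra element $f$ contributes a factor of at most $p+1$. Now multiply, using Lemma 4.2(a), $\sum_cp_c\le p$, and $j+1\le\eta^{-1}(1+\eta)^j$. ∎

The factor $u$ appears once, although there are $w$ stores. This is why the evaluation point $a$ is kept in the selector.

**Lemma 5.2.** $\mathrm{cl}_k(\mathcal C)\ge M^2\ge m^{2-4D/t}$.

*Proof.* Fix a map $T$ of budget $k$. We show that every choice of one target $C_{f_s}$ per state $s$ contains a clashing pair. A uniformly random choice contains any given pair with probability at most $M^{-2}$, so this gives $M^2$ clashes. The second inequality is (1).

*Local choices.* Fix $s$, and write $f=f_s$ and $T_s=T(C_f)$. Choose a store $c=c(s)$ to which $s$ routes fewer than $n^2/4$ examples of $T_s$. Choose $a=a(s)\in[u]$ such that, for all $g\in T_s$:

1. if $x_0(g)=s_0$ and $g\ne f$, then $g(a)\ne f(a)$ and $g(a)\ne\psi_1(s_c,x_c(g))$;
2. if $s$ routes $g$ to $(c,a')$, then $f(a)\ne g(a')$.

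Each inequality excludes at most $t$ values of $a$, so $u>2tk$ suffices. Set $b(s)=f(a)$.

*Moving the selector.* Fix $h\in S_1^w$. At least a $1/(wu)$ fraction of the states $(r,h)$ make the same choice $(c,a)$. Apply Lemma 4.2(b) to these $r$, with both symbols equal to $(c,a)$ and with
$$Y_r=\{x_0(g):g\in T_{(r,h)}\}\setminus\{r\},\qquad Z_r=\varnothing .$$
We obtain $r\ne r'$ that imitate each other. Give $h$ the color $(r,r',c,a,b(r,h),b(r',h))$.

*Moving a store.* There are at most $B_1$ colors, so some color $(r,r',c,a,b,b')$ has density at least $1/B_1$. By averaging, we can fix all coordinates of $h$ except $h_c$ and retain this density.

For each remaining $h$ of this color, let $Z_{h_c}$ consist of the addresses $x_c(g)\ne h_c$ with $g\in T_{(r,h)}\cup T_{(r',h)}$. Define $Y_{h_c}$ in the same way, using only examples that the respective state routes to store $c$. Then $|Y_{h_c}|<n^2/2$ and $|Z_{h_c}|\le2k\le B_1$.

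Lemma 4.2(b) gives $h,h'$ of this color, differing only in coordinate $c$, such that $h'_c$ imitates $h_c$ with $b$ and $h_c$ imitates $h'_c$ with $b'$.

*The clash.* Let $s=(r,h)$, $s'=(r',h')$, $f=f_s$ and $f'=f_{s'}$. We check that $C_{f'}$ agrees with $C_f$ on $T_s$.

First, $f'\notin T_s$. Otherwise imitation would give $\psi_0(r,r')=\psi_0(r',r')=*$, although $r\ne r'$. It therefore suffices to compare $H_{s'}$ with $C_f$ on each $g\in T_s$.

- Suppose $g=f$. Then $s'$ routes $g$ to $(c,a)$, and $\psi_1(h'_c,h_c)=b=f(a)$. Both sets contain $g$.
- Suppose $g\ne f$ and $x_0(g)=r$. Then $g\notin C_f$, and $s'$ routes $g$ to $(c,a)$. Its new store value is $f(a)$, $\psi_1(h_c,x_c(g))$, or $\bot$. By condition 1, $g\notin H_{s'}$.
- Suppose $x_0(g)\ne r$. Its selector value is unchanged. If it is routed, its store value is also unchanged, unless the route is $(c,a')$ and $x_c(g)=h_c$. In that case the value changes from $*$ to $f(a)$, and condition 2 puts $g$ outside both sets.

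The same argument applies to $T_{s'}$, using the selector imitation obtained for $h'$ and the equality $b(s')=b'$. Hence $C_f$ and $C_{f'}$ clash. ∎

**Theorem 5.3.** *For every $\varepsilon\in(0,1)$, there are $c_\varepsilon>0$ and $d_0$ such that, for each $d\ge d_0$, there are arbitrarily large classes $\mathcal C$ of VC dimension at most $d$ with*
$$\mathrm{cl}_k(\mathcal C)\ge|\mathcal C|^{\,2-2^{-(1-\varepsilon)d}}\qquad\text{for all }k\le c_\varepsilon d^{3/2}/\log^2d.$$

*Proof.* Choose $\eta>0$ with $(1+\eta)^4\le2^{\varepsilon/8}$, and set
$$n=\Big\lfloor\sqrt{\varepsilon d/12}\Big\rfloor,\qquad w=\Big\lfloor\frac{\varepsilon d}{16C_\eta n\log^2n}\Big\rfloor,\qquad k=\Big\lfloor\frac{wn^2}5\Big\rfloor,$$
$$u=\lfloor2^{(1-\varepsilon/2)d}\rfloor,\qquad t=\lfloor u/(3k)\rfloor.$$
Then $k=\Theta_\varepsilon(d^{3/2}/\log^2d)$ and $n_0\log^2n_0=o(d)$. For large $d$, Lemma 5.1 allows at most $2^{(1-\varepsilon/4)d}$ labelings of $d$ examples. Thus the VC dimension is less than $d$.

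Since $5^{n^2}\le2^{\varepsilon d/4}$,
$$4D/t\le\mathrm{poly}(d)\,2^{-(1-3\varepsilon/4)d}\le2^{-(1-\varepsilon)d}.$$
In particular, $t>2D$. Apply Lemma 5.2 and let $q$ grow. Reducing the budget cannot decrease $\mathrm{cl}_k$. ∎

Theorems 3.1 and 5.3 together give the following.

**Corollary 5.4.** *If $2\le k=o(d^{3/2}/\log^2d)$ as $d\to\infty$, then $\gamma(d,k)=2-2^{-(1+o(1))d}$.*

### 5.3 Larger budgets

A polynomial number of clashes per target remains unavoidable almost to the quadratic budget.

**Theorem 5.5.** *There is $c>0$ such that, for large $d$ and $d\le k\le cd^2/\log^4d$,*
$$\gamma(d,k)\ge1+2^{-O((k/d)^2\log^4d)}.$$

*Proof.* Take the register of Lemma 4.2 with $|\Sigma|=1$. For each $h\in S^w$, form the target
$$\{(i,x)\in[w]\times S:\psi(h_i,x)\ne\bot\}.$$
These targets are distinct by (c). By (a) with $\eta=1/2$, their VC dimension is at most $C_1wn\log^2n$ for an absolute constant $C_1\ge1$.

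Choose $n=\lceil4C_1(k/d)\log^2d\rceil$ and $w=\lfloor2k/n^2\rfloor+1$. For small $c$, the VC dimension is at most $d$.

Under a map of budget $k$, every target selects fewer than $n^2/2$ examples in some coordinate. Any set of at least $wm/B$ targets therefore contains, on some line in a direction $i$, a $1/B$ fraction of the line for which $i$ is such a coordinate. Apply (b), letting $Y_{h_i}$ contain the selected addresses other than $h_i$ in that coordinate. The two resulting targets clash.

Turán's theorem now gives at least $m(B/w-1)/2$ clashes. Since $B\le m\le(16Bn^2)^{w5^{n^2}}$, letting $B$ grow yields $\gamma(d,k)\ge1+1/(w5^{n^2})$. ∎

## 6 Lower Bounds for Version Spaces

Recursive teaching begins with a sample whose version space is a single target. We show that a nearly quadratic sample may make almost no progress toward this goal, even when the teacher may choose the target.

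**Theorem 6.1.** *For every $\varepsilon\in(0,1)$, there are $c_\varepsilon>0$ and $d_0$ such that, for each $d\ge d_0$, there are arbitrarily large classes $\mathcal C$ of VC dimension at most $d$ with the following property. Every realizable sample of at most $c_\varepsilon d^2/\log^6d$ examples is consistent with at least $|\mathcal C|^{\,1-2^{-(1-\varepsilon)d}}$ targets.*

*Proof.* For a small $\zeta=\zeta(\varepsilon)>0$, set
$$n=\lfloor\zeta d/\log^3d\rfloor,\quad k=\lfloor n^2/3\rfloor,\quad u=\lfloor2^{(1-\varepsilon/2)d}\rfloor,\quad t=\lfloor u/(3k)\rfloor.$$
Let $D=2(5n^3)^n=2^{o(d)}$. Then $4D/t\le2^{-(1-\varepsilon)d}$ for large $d$.

For a large prime $q$, Lemma 4.3 gives a register over $[u]\times\mathbb F_q$ with $|S|\le q^D$. Apply Section 4.2 to
$$H_s=\{g:\psi(s,x(g))=(a,g(a))\text{ for some }a\in[u]\}.$$

On $d$ examples, each template yields at most $u(d+1)$ labelings by base sets. The extra element contributes another factor of $d+1$. The total is at most
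$$(dn)^{O(n\log^2n)}u(d+1)^2<2^d$$
when $\zeta$ is small. This proves the VC bound.

Consider at most $k$ examples labeled by $C_f$, and let $s=x(f)$. Choose $a\in[u]$ with $g(a)\ne f(a)$ for every sampled $g\ne f$. By Lemma 4.3(b), some $s'$ has value $(a,f(a))$ at $s$ and agrees with $s$ at all other sampled addresses.

Then $H_{s'}$ is consistent with the sample. So are all but at most $k$ of the $M$ targets with state $s'$. For large $q$, (1) gives
$$M-k\ge M/2\ge m/|S|^2\ge m^{1-4D/t}.\qquad∎$$

## 7 Conclusion

For budgets $2\le k=o(d^{3/2}/\log^2d)$, we determined $\log(2-\gamma(d,k))$ up to a factor of $1+o(1)$. At this precision, two examples are optimal in the worst case. For version spaces, the same holds up to $o(d^2/\log^6d)$ examples.

These statements concern growth in $m$ at fixed $d$, and the classes involved are very large. We have not determined the clash exponent between roughly $d^{3/2}$ and $d^2$. It remains open whether the ability of either target to separate a pair permits substantial progress in that range.

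## A Omitted Proofs

Notation introduced in this appendix is independent of the parameters in Sections 4.2–6.

### A.1 An acceptance rule

Fix $n\ge8$ and at most $n^7$ *letters*, each having a *block* and a *position* in $[n]$. A *word* is a sequence of letters with nondecreasing blocks and at most $n$ letters per block. Write $P_\ell$, $P_{>\ell}$ and $P_{\ge\ell}$ for the parts of a word $P$ in the indicated blocks.

A *rule* $\theta$ maps words to $[n]$. A word is *rejected* if it has a prefix $W\alpha$ in which $W$ is nonempty, the letter $\alpha$ shares a block with the last letter of $W$, and $\alpha$ has position $\theta(W)$. Otherwise it is *accepted*.

A *probe* $U$ has a block $\ell$ and a partial operation
$$U\cdot P=F_U(P_\ell)\,P_{>\ell},$$
where $F_U$ is a partial map whose values are words in blocks at most $\ell$. A *probe system* is a set of at most $2^{n^4}$ probes such that $U\cdot P\ne U'\cdot P$ whenever $U\ne U'$ and both sides are defined. The word $P$ *preserves* $U$ if $U\cdot P$ is defined and accepted.

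**Lemma A.1.** *Every probe system admits a rule and an integer $\mu=O(n\log^2n)$ with the following property. For any $\mu$ distinct probes with largest block $e$, the words preserving all of them have at most $2^{O(n\log n)}$ different parts $P_{\ge e}$.*

*Proof.* Represent a word by its set of pairs (letter, index within its block). Let $\mathcal B(R,t)$ be the set of words containing the word $R$ and at most $t$ further pairs. Then $|\mathcal B(R,t)|\le n^{9t}$.

Put $b=\lceil144n\ln n\rceil$ and $r=n^4(b+2)$. Choose the values of $\theta$ independently and uniformly. We claim that the following holds with positive probability.

> For every word $R$, every $t=n^2/2^j\ge8n$ with integer $j\ge0$, and every set $G$ of $b$ probes with largest block $e$, there is a list of at most $rn^2$ words such that each $P\in\mathcal B(R,t)$ preserving $G$ has $P_{\ge e}\in\mathcal B(R',t/2)$ for some listed $R'$.

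Begin with a list containing the empty word. While some eligible $P$ has more than $t/4$ unlisted prefixes of $P_{>e}$, select it and add those prefixes. If this stops before $r$ selections, the list works, because $t/4+n\le t/2$.

Now fix any sequence $P^1,\dots,P^r\in\mathcal B(R,t)$ in which each $P^i_{>e}$ contributes more than $t/4$ new nonempty prefixes and all operations $U\cdot P^i$, for $U\in G$, are defined. These conditions do not involve $\theta$.

For each $i$, at least $t/4-n\ge t/8$ new prefixes $I$ are followed by a letter in the same block. If $P^i$ preserves $G$, then for each such $I$ and each $U\in G$, the value
$$\theta\big((U\cdot P^i)_{\le e}\,I\big)$$
avoids one specified position. All these arguments of $\theta$ are distinct. Their parts above $e$ determine $I$ and $i$, and the remaining parts then determine $U$.

Thus all $r$ words preserve $G$ with probability at most $(1-1/n)^{brt/8}\le n^{-18rt}$. There are at most $n^{9rt}$ sequences, so a triple $(R,t,G)$ fails with probability at most $2^{-r}$. There are fewer than $2^r$ triples, which proves the claim.

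Let $J$ be least with $n^2/2^J<8n$, and put $\mu=Jb$. Sort the given probes by block and divide them into consecutive groups $G_1,\dots,G_J$ of size $b$, with largest blocks $e_1\le\dots\le e_J=e$.

If $P$ preserves all the probes, then $P_{\ge e_{j-1}}$ preserves $G_j$ for $j\ge2$. Starting from $\mathcal B(\varnothing,n^2)$, apply the claim $J$ times. This leaves at most $(rn^2)^Jn^{72n}=2^{O(n\log n)}$ possibilities for $P_{\ge e}$. ∎

### A.2 Labeled graphs

**Lemma A.2.** *For every nonempty finite $\Lambda$ and integer $B\ge2$, there is a simple graph on a set $V$, with $B\le|V|\le2^{14}B^4|\Lambda|^4$, and labels $\varphi(v,v')\in\Lambda$ on ordered adjacent pairs, such that:*

1. *all degrees are at least three, and distinct vertices have at most one common neighbor;*
2. *for every $A\subseteq V$ with $|A|\ge|V|/B$ and all $\lambda,\lambda'\in\Lambda$, more than $4B|A|$ ordered adjacent pairs $(v,v')\in A^2$ satisfy $\varphi(v',v)=\lambda$ and $\varphi(v,v')=\lambda'$.*

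*Proof.* Choose a power of two $Q$ with $64B^2|\Lambda|^2\le Q<128B^2|\Lambda|^2$. We use the standard polarity graph on $V=\mathbb F_Q^2$, joining $(a,b)$ and $(a',b')$ when $b+b'=aa'$.

Before loops are deleted, every degree is $Q$. Distinct vertices have one common neighbor if their first coordinates differ, and none otherwise. The square of the adjacency matrix is therefore $QI+\mathbf 1\mathbf 1^{\mathsf T}-N$, where $N$ is block diagonal with all-one blocks. So the adjacency eigenvalues orthogonal to $\mathbf 1$ have absolute value at most $\sqrt Q$.

After loops are deleted, a set $A$ as in the statement spans at least
$$|A|(Q/B-\sqrt Q-1)/2\ge|A|Q/(4B)$$
edges. Orient each edge arbitrarily and choose all labels independently and uniformly. The expected number of these edges with the prescribed labels is at least $16B|A|\ge16Q^2$.

By Chernoff's bound, their number is at most half its mean with probability at most $e^{-2Q^2}$. A union bound over at most $2^{Q^2}|\Lambda|^2$ choices completes the proof. ∎

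### A.3 Proof of Lemma 4.2

**Construction.** There are $K=n^2$ levels. Level $(\ell-1)n+h$ is a letter with block $\ell$ and position $h$. We identify sets of levels with increasing words.

Each nonempty $U\subseteq[K]$ defines a probe in the block $\ell$ of $\max U$. The value $F_U(P_\ell)$ is defined when $P_\ell$ is increasing and omits $\max U$. It consists of $U$ followed by the letters of $P_\ell$ above $\max U$.

These probes form a system. Distinct probes with the same maximum receive the same suffix. If $\max U<\max U'$, then $\max U'$ occurs in $U'\cdot P$ but not in $U\cdot P$. Fix a rule from Lemma A.1.

Let $\Lambda_1=\Sigma$. Obtain $(V_i,\varphi_i)$ from Lemma A.2 with labels $\Lambda_i$ and parameter $BK$, and set $\Lambda_{i+1}=V_i\times\Lambda_i$. Put $S=V_K\times\dots\times V_1$. The size bound follows from
$$16BK|\Lambda_{i+1}|\le(16BK|\Lambda_i|)^5.$$

To evaluate $\psi(s,x)$, start with the tuple $(s_K,\dots,s_1,*)$ and process $i=K,\dots,1$. Let $v_i$ be the first entry of the current tuple.

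- If $x_i=v_i$, delete that entry. The run *stays*.
- If $x_i$ is adjacent to $v_i$, replace the whole tuple by $\varphi_i(v_i,x_i)$. The run *jumps*.
- Otherwise the run *fails*.

If the run does not fail and its set $W(s,x)$ of jump levels is accepted, the value is the remaining symbol. Otherwise it is $\bot$. The value is $*$ exactly when the run always stays, that is, when $x=s$.

**Property (a).** Fix a set $E$ of at most $p$ addresses and a state $s$. Call an address in $E$ *live* if its value is not $\bot$. One template covers all states with no live address.

Otherwise, begin with all live addresses active and descend the levels. Active addresses agree above the current level $i$, so they share the entry $v_i$.

1. If some active address stays, retain exactly those that stay.
2. If all jump and have the same $i$th entry, retain all of them.
3. Otherwise, choose active $y,y'$ with different $i$th entries, set $i_0=i$, and stop.

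If the process never stops, one address $y=y'$ remains, and we put $i_0=0$. In this case, mark $y$ by $?$. Let $P$ be the set of jumps of $y$ above $i_0$.

The pair $(y,y')$ determines $i_0$. If $i_0>0$, it also determines $v_{i_0}$, the unique common neighbor of $y_{i_0}$ and $y'_{i_0}$.

For each unmarked $x$, let $j$ be the highest level above $i_0$ where it differs from $y$, or $i_0$ if there is none. Put $v=y_j$ in the first case and $v=v_{i_0}$ in the second. Try to run $x$ from level $j$, beginning with a jump from $v$. If this succeeds, it gives a set $U_x$ of jumps with maximum $j$ and a symbol $\sigma_x$. This trial depends only on $x,y,y'$.

We claim that $x$ is live exactly when the trial succeeds and $P$ preserves $U_x$, and that its value is then $\sigma_x$. A live $x$ is active on reaching level $j$, where it is discarded in case 1 or stopped in case 3. Hence $j\notin P$, the address jumps from $v$, and its word is $U_x\cdot P$. Conversely, if $j\notin P$, then $v_j=v$, so a successful trial is the actual lower run.

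It remains to describe which probes $U_x$ are preserved. Order the distinct probes by block, breaking ties in a fixed way. Specify the first $\mu$ preserved probes, or all of them if there are fewer. If there are $\mu$, also specify $P_{\ge e}$, where $e$ is their largest block. This decides every later probe.

Lemma A.1 gives
$$\Pi(p)\le1+p^2\,2^{O(n\log n)}\sum_{j\le\mu}\binom pj.$$
The sum is at most $(3/\eta)^\mu(1+\eta/3)^p$, and $p^2=O_\eta((1+\eta/3)^p)$. This proves (a).

**Property (b).** For $x\ne s$, let $j(s,x)$ be the highest level where they differ. Each $x\in Y_s$ *blocks* this level. If its run does not fail, it also blocks the level with position $\theta(W(s,x))$ in the same block.

Every $s\in A$ has an unblocked level. By averaging, there are a level $i$ and fixed values of all other coordinates such that the states of $A$ with these values and with $i$ unblocked form a set $A'\subseteq V_i$ of density at least $1/(BK)$. Let $\tau$ be their common coordinates below $i$.

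Call a neighbor of $s_i$ *bad for $s$* if it equals or is adjacent to $x_i$ for some $x\in Z_s$ with $j(s,x)=i$. There are at most $2B$ such neighbors. Thus at most $4B|A'|$ ordered adjacent pairs contain a vertex bad for the other. Lemma A.2 gives $s,s'$, neither bad for the other, with
$$\varphi_i(s'_i,s_i)=(\tau,\sigma),\qquad\varphi_i(s_i,s'_i)=(\tau,\sigma').$$

The run of $s'$ on $s$ has one jump and value $\sigma$. For $x\in Y_s\cup Z_s$, put $j=j(s,x)$.

- If $j>i$, both runs fail or make the same jump at $j$, so their values agree.
- If $j=i$, then $x\notin Y_s$, and the run of $s'$ fails.
- If $j<i$, the runs either both fail or end with the same symbol, with $W(s',x)=W(s,x)\cup\{i\}$. A rejected word stays rejected. For $x\in Y_s$, an accepted word stays accepted because $i$ is unblocked.

Thus $s'$ imitates $s$. The other direction is symmetric.

**Property (c).** Let $i$ be the highest level where $s$ and $s'$ differ. Choose a neighbor $v$ of $s_i$ that is neither equal nor adjacent to $s'_i$. Let $x$ follow $s$ above $i$, equal $v$ at $i$, and follow $\varphi_i(s_i,v)$ below $i$. The run of $s$ on $x$ succeeds with one jump, whereas the run of $s'$ fails. ∎

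### A.4 Proof of Lemma 4.3

There are now $n$ levels, one per block. The letters are triples $(\ell,h,\kappa)\in[n]\times[n]\times[n^5]$, with block $\ell$ and position $h$. We first construct one level with a large label set $\Lambda$, using only letters of that level.

**Lists and drops.** Take a field of size between $|\Lambda|$ and $2|\Lambda|$. Fix injective encodings in this field of labels, of colors in $[n+1]$, and of sequences of at most $n$ letters.

A *record* consists of a color, a label, and at most $n$ entries. Each entry consists of a letter and $n$ field elements. The sequence of letters is the record's *log*. Reading the encoded data as coefficients in increasing degree gives the record's polynomial, of degree less than $2n^2$.

A *list* of length $l\le n+1$ consists of records $\rho_1,\dots,\rho_l$ with distinct colors, where $\rho_i$ has $n+1-i$ entries. Let $V$ be the set of lists of length $n$. For $z\in V$, let $z+\lambda$ append a record with the missing color, label $\lambda$, and no entries.

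A letter $\alpha$ with position $h<l$ acts on a list by a *drop*:

1. For $i>h$, evaluate the polynomial of $\rho_h$ at the code of the log of $\rho_i$ followed by $\alpha$. Call the result $\xi_i$.
2. For each $j>h$, append the entry $(\alpha;\xi_{h+1},\dots,\xi_j,0,\dots,0)$ to $\rho_j$.
3. Delete $\rho_h$.

The result is a list of length $l-1$. The prefix ending at $\rho_j$ undergoes the same drop if $j>h$, and is unchanged if $j<h$.

A sequence of drops *merges* two lists if it makes them equal. It is *minimal* if no proper prefix does so.

**Claim.** *Two distinct lists of the same length have at most $2n^3$ minimal merging sequences.*

Let $\omega$ be such a sequence. The last record is never deleted, and entries are only appended. Hence the two last records agree throughout.

The entry appended to the last record determines those appended to all other records. The two lists therefore receive identical entries, and the difference between corresponding polynomials never changes.

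By minimality, the final drop deletes a record for which this difference is nonzero. The difference vanishes at the code of the last record's initial log followed by $\omega$. There are at most $n$ nonzero differences, each with fewer than $2n^2$ roots, and the code determines $\omega$. This proves the claim.

**Construction.** Say that $x\in V$ is *attached* to $z\in V$ at position $i$ if drops turn some $x+\lambda$ into the prefix $z_{\le i}$. The label and log of record $i$ determine $\lambda$ and these drops. Its color is the one missing from $x$. Thus the position is unique, and no list is attached to itself.

Starting with $\Lambda_1=\Sigma$, construct $V_\ell$ from $\Lambda_\ell$ and put $\Lambda_{\ell+1}=V_\ell\times\Lambda_\ell$. Let $S=V_n\times\dots\times V_1$. Since $|\Lambda_{\ell+1}|\le|\Lambda_\ell|^{5n^3}$, the size bound holds.

Runs are as in A.3, except that a jump occurs when $x_\ell$ is attached to the current entry $v_\ell$. The label of the attaching record becomes the new tuple. The run's word concatenates the logs of these records in increasing order of level. The value is the final symbol if the run succeeds and its word is accepted, and $\bot$ otherwise.

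A probe is a triple $(\ell,j,W)$, where $\ell,j\in[n]$ and $W$ is a word in blocks at most $\ell$ with $n+1-j$ letters in block $\ell$. Its map $F_U$ is defined on $P_\ell$ when these letters can be executed as drops on a list of length $n+1$ without deleting its original $j$th record. Its value is $W$ followed by the letters appended to that record. This depends only on the letters, and not on the contents of the list.

If the record ends at position $j'$, the resulting word has $n+1-j'>|P_\ell|$ letters in block $\ell$. Block lengths therefore distinguish probes with different $(\ell,j)$. Probes with the same $(\ell,j)$ receive the same suffix. There are at most $n^2(n^7+1)^{n^2}\le2^{n^4}$ probes, so they form a system. Choose the rule by Lemma A.1.

**Property (b).** Choose a level $\ell$ that is the highest level of difference from $s$ for fewer than $n/2$ addresses of $Y$. Call these addresses *critical*. Choose $h\in[n]$ different from their attachment positions at that level and from the values of $\theta$ on their words, whenever these exist.

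Put $z=s_\ell$ and $\lambda=(s_{\ell-1},\dots,s_1,\sigma)$. Obtain $s'$ by replacing $z$ with the result of applying $(\ell,h,\kappa)$ to $z+\lambda$.

We choose $\kappa$ so that no unattached critical $x_\ell$ becomes attached. Such an attachment must use the record $j$ of $z+\lambda$ whose color is missing from $x_\ell$, and it requires $j>h$. Let $\lambda_j$ be that record's label. Replaying its log on $x_\ell+\lambda_j$ must then give a list that the new drop merges with $(z+\lambda)_{\le j}$.

These two lists do not depend on $\kappa$. They are distinct because $x_\ell$ is neither equal nor attached to $z$. By the claim, each address excludes at most $2n^3$ choices of $\kappa$, so a choice remains.

The address $s$ now has value $\sigma$. An address of $Y$ first differing above $\ell$ is unaffected. One first differing below $\ell$ has the same lower run, and its word, if it exists, gains only the first letter of a new block.

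An attached critical address keeps its record and label. Its word gains at most the letter $(\ell,h,\kappa)$, which does not change acceptance. Unattached critical addresses still fail. This proves (b).

**Property (a).** Fix a set $E$ of at most $p$ addresses and a state having a live address in $E$. Begin with all live addresses active. At each level, give staying rank $n+1$, give a jump the rank of its attachment position, and retain the active addresses of largest rank. They continue with a common tuple.

Choose an address $y$ retained to the end. Let $P$ be its word, and let $v_\ell$ be the entries encountered by its run. Records of $v_\ell$ at positions below the rank of $y_\ell$ descend from records of $y_\ell$ under $P_\ell$.

For each record $j$ of $y_\ell$ surviving these drops, let $E_{\ell,j}$ consist of the $x\in E$ for which $x_\ell$ is attached to $v_\ell$ at its descendant. Let $E_{\ell,n+1}$ consist of those for which $x_\ell$ has the same rank as $y_\ell$.

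Given $y$, each set $E_{\ell,j}$ is determined by $P_\ell$ and has at most $2n^3p+1$ possible values. To see this for $j\le n$, let $\lambda_j$ be the label of record $j$ of $y_\ell$, and replay its log on $x_\ell+\lambda_j$. If this is impossible, then $x\notin E_{\ell,j}$. Otherwise, membership means that the result equals $(y_\ell)_{\le j}$ or is merged with it by the sequence $\omega$ of letters subsequently appended to that record. The whole set is determined by the longest prefix of $\omega$, if any, that is a minimal merging sequence for some $x$. The claim bounds the number of such prefixes.

For $j=n+1$, apply the same argument to $x_\ell+\lambda$ and $y_\ell+\lambda$. Their merging sequences do not depend on $\lambda$, since the last record's polynomial is never evaluated.

Addresses belonging to every $E_{\ell,n+1}$ have the same value as $y$. Mark them by $?$. Every other live address has a triple $(x,\ell,j)$ with $j\le n$ and
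$$x\in E_{\ell,j}\cap\bigcap_{\ell'>\ell}E_{\ell',n+1}.\tag{2}$$

For any triple, try running $x$ below $\ell$ from the label of record $j$ of $y_\ell$. Discard the triple if this fails. Otherwise it determines a symbol and a probe $U=(\ell,j,W)$, where $W$ is the lower word followed by that record's log. These data depend only on the triple and $y$.

If (2) holds, the actual word of $x$ is $U\cdot P$. Say that the triple *occurs* if (2) holds and $P$ preserves $U$. The occurring triples determine all unmarked values.

Order the probes by block, breaking ties in a fixed way, and specify:

- the address $y$ and all sets $E_{\ell,n+1}$;
- the first $\mu$ distinct probes of occurring triples, or all if there are fewer, each through one triple and together with its set $E_{\ell,j}$;
- if $\mu$ probes were specified, the part $P_{\ge e}$, where $e$ is their largest block.

A triple with a specified probe is decided by (2). A triple with an unspecified probe does not occur if that probe precedes the last specified one, or if fewer than $\mu$ were specified. Every remaining triple is decided by $y$ and $P_{\ge e}$.

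By Lemma A.1, including the all-$\bot$ template,
$$\Pi(p)\le1+p\,(pn^2+1)^\mu\,(2n^3p+1)^{\mu+n}\,2^{O(n\log n)}\le(pn)^{O(n\log^2n)}.\qquad∎$$
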